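# The Best Subgroup in Pure Noise: Sharp Asymptotics for Sparse and Alternative Subgroup Descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup discovery searches for a box in feature space in which one class is overrepresented. Such a box exists even if the features carry no information. In this article, we determine how good it is and how hard it is to find. We consider $n$ independent continuous features, of which a description may use $k$. First, we prove a limit law for the optimal weighted relative accuracy over the whole range of $k$. The limit is explicit for $k=o(n)$, and we enclose it within a factor of $2/\sqrt e$ otherwise. Second, we show that a near-linear peeling algorithm matches exhaustive search for $k=o(n)$ and reaches 82% of the optimum for every $k$. In contrast, greedy forward search only reaches a fraction $\Theta(k^{-1/6})$. Third, the similarity of alternative subgroup descriptions built from noise is given by Shannon's distortion-rate function. The limit law also applies to the star discrepancy of $N$ random points in dimension $d$. For $1\ll d\ll N$, this discrepancy is asymptotic to $c^*\sqrt{d/N}$, where $0.742<c^*\le\sqrt{2/e}<0.858$.

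## 1 Introduction

**Motivation.** A subgroup description consists of intervals on a few features, which makes it easy to read. Bach [4] studies two ways of constraining such descriptions: limiting the number of features and asking for alternative descriptions of the same data objects. Both problems are $\mathcal{NP}$-hard, yet simple heuristics come close to the optimum in his experiments. Also, training quality exceeds test quality, and this gap widens as more features are allowed. Guarantees for the heuristics are left open.

**Problem statement.** Both observations lead to a basic question: What does the search find if there is nothing to find? The answer is the level that a subgroup must exceed to indicate a real effect. It also yields an average case in which one can compare heuristics with the true optimum.

**Related work.** In subgroup discovery, this chance level is estimated by rerunning a search on randomized data [11]. Mathematically, it is the supremum of an empirical process over boxes, like the star discrepancy of random points. The order of the latter is known [10, 18]. Its explicit constant has decreased from 10 [3] to about 2.3 [23]. To the best of our knowledge, it was not known whether a limiting constant exists, or whether an efficient algorithm gets close to the supremum.

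**Contributions.** Our contribution is fourfold.

First, we prove a limit law for the optimal subgroup quality with and without a feature-cardinality constraint (Proposition 1). The proof views subgroup discovery as a mean-field spin glass.

Second, we give a peeling algorithm that is asymptotically optimal for sparse descriptions and within a factor of $\sqrt e/2$ in general (Proposition 2). Greedy search has no such guarantee (Proposition 3).

Third, we determine the exact chance level for alternative subgroup descriptions, and we attain it in one pass over the features (Proposition 4).

Fourth, we transfer the limit law to overfitting with informative features and to star discrepancy (Propositions 5 and 6). We add a finite-sample bound for dependent features (Proposition 7).

For $k$ proportional to $n$, we prove that the limiting constant exists and bound it, but we do not determine its value.

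**Outline.** Section 2 fixes the setting, and Section 3 states our results. Section 4 discusses earlier work, and Section 5 concludes. Appendix A contains all proofs.

## 2 Fundamentals of Subgroup Discovery

In this section, we describe the optimization problem (cf. Section 2.1) and our data model (cf. Section 2.2). All logarithms are natural.

### 2.1 Problem of Subgroup Discovery

**Dataset.** A dataset $X\in\mathbb R^{m\times n}$ has data objects $X_1,\dots,X_m$ as rows and features as columns. The target $y\in\{0,1\}^m$ has $m^+$ positive and $m^-$ negative entries. We set
$$m_0=\min(m^+,m^-),\qquad \sigma^2=\frac1{m^+}+\frac1{m^-}.$$

**Subgroup quality.** A subgroup is a product $B$ of closed intervals. It is *$k$-sparse* if it restricts at most $k$ features. As in [4], its quality is the normalized weighted relative accuracy (nWRAcc). This equals the true-positive rate minus the false-positive rate:
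$$Q(B)=\sum_{i:\,X_i\in B}\psi_i,\qquad \psi_i=\begin{cases}1/m^+&\text{if }y_i=1,\\-1/m^-&\text{if }y_i=0.\end{cases}$$
Note that $\sum_i\psi_i=0$ and $\sum_i\psi_i^2=\sigma^2$. We write $\mathrm{OPT}_k$ for the highest quality of a $k$-sparse subgroup. The case $k=n$ is unconstrained subgroup discovery.

**Alternative subgroup descriptions.** An alternative description should reproduce the membership vector $b^{(0)}\in\{0,1\}^m$ of an original subgroup with other features. Its *Hamming similarity* is the fraction of data objects on which the two subgroups agree.

### 2.2 Data Model

**Definition 1 (Noise dataset).** In a *noise dataset*, all entries $X_{ij}$ are independent, and the entries of each column share a continuous distribution. The target $y$ is arbitrary but fixed.

Only the order within each column matters, so we assume that all entries are uniform on $[0,1]$. The following quantity plays the role of the logarithmic size of the search space.

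**Definition 2 (Description entropy).** Let $\tau\ge0$ solve $(1+\tau)e^{-\tau}=k/n$. The *description entropy* is
$$S=k\Big(\tau+1+\frac1{\tau+1}\Big).$$

We always have $S\ge k\log(en/k)$. Further, $S\sim k\log(n/k)$ if $k/n\to0$, and $S=2n$ if $k=n$. Unless stated otherwise, we take limits in the regime
$$n\to\infty,\qquad k/n\to\kappa\in[0,1],\qquad m_0/S\to\infty. \tag{1}$$
This includes constant $k$. *With high probability* means with probability tending to 1.

## 3 Subgroup Discovery on Noise

In this section, we analyze the optimum (cf. Section 3.1), heuristics (cf. Section 3.2), and alternative descriptions (cf. Section 3.3). We then leave the noise model (cf. Section 3.4).

### 3.1 Feature-Cardinality Constraints

Our main result is the following (cf. Appendix A.3 for the proof):

**Proposition 1 (Chance level of subgroup quality).** *There is a function $c$ on $[0,1]$ such that, for noise datasets in regime (1),*
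$$\frac{\mathrm{OPT}_k}{\sigma\sqrt{S/2}}\longrightarrow c(\kappa)\quad\text{in probability.}$$
*It satisfies $c(0)=1$, $\;1<c(\kappa)\le2/\sqrt e<1.214$ for $\kappa>0$, and $c(1)>1.05$.*

For balanced classes, the best sparse subgroup thus has quality $(1+o(1))\sqrt{2k\log(n/k)/m}$. The best unconstrained subgroup has quality $(2c(1)+o(1))\sqrt{n/m}$. Neither expression contains $\log m$, although each feature offers about $m^2/2$ intervals.

**Concept.** We measure each bound by the logarithmic volume it removes. For descriptions with many features, quality divided by volume then behaves like a Gaussian process whose covariance is the exponential of an overlap between two descriptions. Convexity of the exponential makes the squared maximum superadditive, which yields the limit. Its tangent yields the upper bound.

### 3.2 Heuristic Search Methods

**Scheduled peeling.** PRIM [13] shrinks a box in many small steps. Algorithm 1 does the same, with two changes. Each round uses a fresh batch of $g$ features, and the peeling fraction follows a harmonic schedule.

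A *pattern* $v=(v_{j1},v_{j2})_{j\le g}$ is a non-negative vector with sum 1. It distributes one peeling step over the lower and upper bounds of a batch. For $\alpha\in(0,1)$, let $C_\alpha(v)\subseteq[0,1]^g$ be the box whose $j$-th interval has length $(1-\alpha)^{v_{j1}+v_{j2}}$. The removed length is split between the lower and upper end in the ratio $v_{j1}:v_{j2}$. This box has volume $1-\alpha$. A *menu* is a finite set of patterns.

> **Algorithm 1:** *Scheduled Peeling* for subgroup discovery.
>
> **Input:** Dataset $X$, target $y$, number of rounds $T$, batch size $g$, menu $\mathcal V$
>
> 1. In each column, replace the values by $m$ independent uniform numbers, arranged in the same order.
> 2. Set $B_0=[0,1]^n$, and form $T$ disjoint batches of $g$ features.
> 3. For $r=1,\dots,T$, set $\alpha_r=1/(T+r)$. For each $v\in\mathcal V$, restrict $B_{r-1}$ to $C_{\alpha_r}(v)$ on batch $r$. Let $B_r$ be the candidate of highest quality.
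> 4. Return $B_T$, with its bounds mapped back to the original values.

For sparse descriptions, we use $T=k$, $g=\lfloor n/k\rfloor$, and the $g$ patterns that raise a single lower bound. We obtain the following guarantee (cf. Appendix A.4 for the proof):

**Proposition 2 (Quality of Scheduled Peeling).** *Consider noise datasets in regime (1), and let $\varepsilon>0$. With suitable parameters, Algorithm 1 runs in time $O_{\kappa,\varepsilon}(nm\log m)$ and returns a $k$-sparse subgroup with*
$$Q(B_T)\ge(1-\varepsilon)\,\sigma\sqrt{S/2}$$
*with high probability. For $\kappa=0$, the parameters above give $Q(B_T)/\mathrm{OPT}_k\to1$ in probability. For every $\kappa$, we have $Q(B_T)/\mathrm{OPT}_k\ge\sqrt e/2-\varepsilon$ with high probability, where $\sqrt e/2>0.824$.*

For comparison, exhaustive search considers $O(n^km^{2k})$ subgroups [4].

**Greedy search.** *Greedy Search* takes $k$ steps. Each step adds the unused feature and the interval that maximize the quality, breaking ties in a fixed order. This is a simplified form of Best Interval [21] with beam width 1. It removes too much volume early (cf. Appendix A.5 for the proof):

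**Proposition 3 (Quality of Greedy Search).** *Define $e_0=0$, $p_0=1$, and*
$$e_{r+1}=\frac{e_r+\sqrt{e_r^2+p_r}}2,\qquad p_{r+1}=\frac{p_r\,e_{r+1}}{\sqrt{e_r^2+p_r}}.$$
*For noise datasets in regime (1) with constant $k$, the quality found by Greedy Search, divided by $\mathrm{OPT}_k$, converges in probability to $2e_k/\sqrt k$. This ratio is $\Theta(k^{-1/6})$.*

For $k=1,\dots,5$, the ratios are approximately $1.00$, $0.97$, $0.93$, $0.90$, and $0.88$. Thus, Greedy Search is close to optimal for the cardinalities evaluated in [4], but this does not persist as $k$ grows.

### 3.3 Alternative Subgroup Descriptions

If $S$ is comparable to $m$, noise features can imitate a given subgroup to a substantial degree. Let $\mathrm{Ent}(x)=-x\log x-(1-x)\log(1-x)$. We obtain the exact trade-off (cf. Appendix A.6 for the proof):

**Proposition 4 (Chance level of alternative descriptions).** *Let $b^{(0)}$ be fixed, with its fraction of ones tending to $\pi\in(0,1)$, and let $X$ be a noise dataset. Instead of (1), assume*
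$$k/n\to0,\qquad k\log(n/k)/m\to R\in(0,\infty).$$
*Let $D\in[0,1/2]$ solve $\mathrm{Ent}(D)=\max\{0,\mathrm{Ent}(\pi)-R\}$.*

1. *The highest Hamming similarity between $b^{(0)}$ and a $k$-sparse subgroup of $X$ converges in probability to $1-D$.*
2. *Let $\varepsilon>0$ and $a=(n/k)^{o(1)}$. With high probability, an algorithm with runtime $O(nm\log m)$ finds $a$ such subgroups with pairwise disjoint feature sets, each with similarity at least $1-D-\varepsilon$.*

In particular, noise yields many almost perfect alternatives if $R\ge\mathrm{Ent}(\pi)$. A long list of equally similar alternatives is therefore not in itself evidence of redundant features.

### 3.4 Beyond Noise Datasets

Appendix A.7 contains the proofs for this section.

**Informative features.** The same constant governs the largest gap between training quality and true quality, whatever the signal.

**Proposition 5 (Maximal overfitting).** *Let the pairs $(X_i,y_i)$ be independent draws from a distribution with independent continuous features and $\Pr[y=1]=1/2$. The target may depend on the features arbitrarily. Let $Q^*(B)=\Pr[X\in B\mid y=1]-\Pr[X\in B\mid y=0]$. In regime (1) with $m$ in place of $m_0$,*
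$$\sqrt{\frac m{2S}}\ \sup_{B\ k\text{-sparse}}\big(Q(B)-Q^*(B)\big)\longrightarrow c(\kappa)\quad\text{in probability.}$$

**Star discrepancy.** The star discrepancy of $N$ points in $[0,1]^d$ is the supremum, over all boxes anchored at the origin, of the absolute difference between the fraction of points in the box and its volume.

**Proposition 6 (Star discrepancy of random points).** *Let $D^*$ be the star discrepancy of $N$ independent uniform points in $[0,1]^d$. If $d\to\infty$ and $N/d\to\infty$, then*
$$\sqrt{N/d}\;D^*\longrightarrow c^*:=c(1)/\sqrt2\quad\text{in probability},\qquad 0.742<c^*\le\sqrt{2/e}.$$

Hence, $(2/e+o(1))\,d/\varepsilon^2$ points suffice for star discrepancy $\varepsilon$ as $d\to\infty$ and $\varepsilon\to0$.

**Dependent features.** The last result needs neither independence nor asymptotics.

**Proposition 7 (Chance level for arbitrary features).** *Fix any $X\in\mathbb R^{m\times n}$, and permute $y$ uniformly at random. For all $q>0$,*
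$$\Pr[\mathrm{OPT}_k\ge q]\le(m+1)\binom nk\exp\Big(2k-\frac{2q^2}{m\sigma^4}\Big).$$

Assume balanced classes, $\log m=o(S)$, and either $k=n$ or $k=o(n)$. Then Proposition 7 limits $\mathrm{OPT}_k$ to $(2+o(1))\,\sigma\sqrt{S/2}$. In these cases, dependence between features can at most double the chance level.

## 4 Related Work

In this section, we discuss subgroup discovery (cf. Section 4.1) and the fields from which we take techniques (cf. Section 4.2).

### 4.1 Subgroup Discovery

**Search methods.** Friedman and Fisher [13] argue that many small steps are preferable to greedy ones. Propositions 2 and 3 prove such a separation on noise. They concern the optimization problem and do not imply better test quality. In the worst case, the constrained problems are $\mathcal{NP}$-hard [4], and the closely related box-discrepancy problems are W[1]-hard in the dimension [15].

**False discoveries.** Duivesteijn and Knobbe [11] estimate the distribution of false discoveries by randomization. Fan, Shao, and Zhou [12] determine the largest spurious correlation of sparse linear models. Adler and Brown [2] study the tails of suprema over boxes in fixed dimension. We treat boxes in growing dimension.

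### 4.2 Other Fields

**Discrepancy.** Heinrich, Novak, Wasilkowski, and Woźniakowski [18] prove that random points have star discrepancy $O(\sqrt{d/N})$, and Doerr [10] proves a lower bound of the same order. The explicit constants in [3, 23] come from bracketing and chaining. They hold for all $N$ and $d$, whereas Proposition 6 is asymptotic.

**Spin glasses.** Our superadditivity argument is a zero-temperature form of that of Guerra and Toninelli [17]. Our upper bound corresponds to Guerra's replica-symmetric bound [16]. We replace the data by Gaussians with Lindeberg's method, in the spirit of [7].

The peeling schedule equalizes the variances of all rounds. In Derrida's generalized random energy model [9], this is a case in which stepwise optimization is optimal, cf. [1]. What is special about boxes is that their bounds let the algorithm choose these variances. For the related problem of finding a submatrix with large average, the known efficient algorithms lose a constant factor [14]. To prove $c(\kappa)>1$, we expand the process around a mean configuration, an idea used for spherical models in [22].

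**Source coding.** Proposition 4 parallels sparse regression codes, for which a successive encoder attains the Gaussian distortion-rate function [25].

## 5 Conclusions and Future Work

### 5.1 Conclusions

We derived the asymptotic chance level of subgroup quality for independent continuous features. For sparse descriptions, this level is explicit, and one pass over the features attains it. The same holds for alternative descriptions. Without sparsity, a limit still exists, and peeling loses less than 18% of the optimum.

### 5.2 Future Work

**Limiting constant.** We expect that a Parisi-type variational formula gives $c(\kappa)$ for $\kappa>0$, but we have not proved this. It is also open whether an efficient algorithm attains $c(\kappa)$ in this range.

**Datasets and search methods.** We did not derive convergence rates. One could also study the recovery of a planted subgroup, or extend Proposition 3 to beam searches that revisit features.

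## A Appendix

Appendix A.1 lists the published results that we use. Appendix A.2 proves four lemmas. The remaining sections prove the propositions. $C$ denotes absolute constants.

### A.1 Tools

**(T1) Gaussian comparison [5, 8].** Let $U,U'$ be centered Gaussian processes on one index set. If $\mathbb E(U_s-U_t)^2\le\mathbb E(U'_s-U'_t)^2$ for all $s,t$, then $\mathbb E\sup U\le\mathbb E\sup U'$. If there are $J$ indices and these squared distances differ by at most $\gamma$, then the expected maxima differ by at most $\sqrt{\gamma\log J}$.

**(T2) Gaussian maxima [5].** If a centered Gaussian process has variances at most $w$, its supremum is sub-Gaussian around its mean with variance proxy $w$. Thus, the expected supremum over a union of $J$ index sets exceeds the largest individual one by at most $\sqrt{2w\log J}$. Further, the expected largest increment over distances at most $\delta$ is at most $C\int_0^\delta\sqrt{1+\log N(\eta)}\,d\eta$. Here, $N(\eta)$ is the covering number in the $L^2$-metric of the process.

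**(T3) Bracketing [24, Lemma 3.4.2].** Let all functions $f$ in a class satisfy $|f|\le1$ and $\mathbb Ef^2<\delta^2$. Put $J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta$, with $L^2$-bracketing numbers $N_{[\,]}$. For $N$ independent samples,
$$\mathbb E\sup_f\Big|N^{-1/2}\sum_i\big(f(X_i)-\mathbb Ef\big)\Big|\le CJ\Big(1+\frac J{\delta^2\sqrt N}\Big).$$

**(T4) Kolmogorov's lower bound [20, Lemma 8.1].** Let $Z$ be a sum of independent centered variables bounded by $b$, with $\operatorname{Var}Z=1$. If $x\to\infty$ and $xb\to0$, then $\Pr[Z>x]\ge\exp(-(1+o(1))x^2/2)$.

**(T5) Klein–Rio inequality [19].** Let $Z$ be the supremum of a sum of independent centered processes bounded by $b$. If the sum has variance at most $w$ at each index, then
$$\Pr[Z\ge\mathbb EZ+x]\le\exp\Big(-\frac{x^2}{2w+4b\,\mathbb EZ+3bx}\Big).$$

**(T6) Brownian motion with drift [26].** For a Brownian motion $\beta$ and $\lambda>0$, the variable $2\lambda\sup_{t\ge0}(\beta(t)-\lambda t)$ is standard exponential. Let $\lambda=1$. Given that the supremum equals $x$, its location is distributed as the time at which a Brownian motion with drift $+1$ hits $x$. This time has mean $x$.

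### A.2 Auxiliary Results

**Notation.** For $\theta=(\theta_{j1},\theta_{j2})_{j\le n}\in[0,\infty)^{2n}$, let $|\theta|$ be the sum of the entries. Let $\|\theta\|_0$ be the number of features $j$ with a non-zero entry. The operations $\wedge$ and $\vee$ are the entrywise minimum and maximum. Put $\Theta=\{\theta:\|\theta\|_0\le k\}$ and
$$B(\theta)=\prod_j\big[1-e^{-\theta_{j1}},\,e^{-\theta_{j2}}\big],\qquad B^\circ(\theta)=\prod_j\big[0,e^{-\theta_{j1}}\big]\times\big[0,e^{-\theta_{j2}}\big].$$
Almost surely, the boxes $B(\theta)\subseteq[0,1]^n$ with $\theta\in\Theta$ realize exactly the $k$-sparse subgroups. In $B^\circ(\theta)\subseteq[0,1]^{2n}$, each bound has its own coordinate.

Let $W(\theta)$ be the centered Gaussian process with covariance
$$\operatorname{vol}\big(B(\theta)\cap B(\theta')\big)=\operatorname{vol}B(\theta\vee\theta').$$
Define $W^\circ$ from $B^\circ$ in the same way. Lemmas 1 and 2 hold for both families, with identical proofs.

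For $\varepsilon\le1/16$, put $\ell_\varepsilon=1+\log(1/\varepsilon)$. The *net* $\mathcal N_\varepsilon$ consists of all $\theta\in\Theta$ with $|\theta|\le\ell_\varepsilon$ whose entries are multiples of $\varepsilon/(2k)$.

**Lemma 1 (Nets).** *We have $\log|\mathcal N_\varepsilon|\le k\log(en/k)+Ck\log(1/\varepsilon)$. Each $B(\theta)$ with $\theta\in\Theta$ lies between two sets whose volumes differ by at most $2\varepsilon$. The outer set is a box of the net. The inner set is a box of the net or empty.*

*Proof.* Choosing the features and then the entries gives
$$|\mathcal N_\varepsilon|\le\binom nk\big(e(1+\ell_\varepsilon/\varepsilon)\big)^{2k}.$$
Increasing an entry by $\eta$ removes volume at most $\eta$, and $\operatorname{vol}B(\theta)\le e^{-|\theta|}$. If $|\theta|\le\log(1/\varepsilon)$, round all entries down for the outer set and up for the inner set. Otherwise, scale $\theta$ to sum $\log(1/\varepsilon)$ and round down. The resulting outer box has volume at most $2\varepsilon$. ∎

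Thus, the logarithms of the bracketing and covering numbers at $L^2$-radius $\eta\le1/2$ are at most $CS\log(1/\eta)$.

For the next lemma, consider independent pairs $(X_i,s_i)$ with $X_i$ uniform and $s_i\in\{\pm1\}$. They form one or two groups, each of size at least $m_0$. Within a group, the pairs are identically distributed and have the same deterministic weight $\psi_i$. Put $\sigma^2=\sum_i\psi_i^2$, so that $|\psi_i|\le\sigma/\sqrt{m_0}$. Define
$$Z(\theta)=\sum_i\psi_i\Big(s_i\mathbf 1[X_i\in B(\theta)]-\mathbb E\,s_i\mathbf 1[X_i\in B(\theta)]\Big),\qquad V(B)=\sigma^{-2}\sum_{i:\,X_i\in B}\psi_i^2.$$
For a noise dataset and $s_i=1$, we have $Z(\theta)=Q(B(\theta))$.

**Lemma 2 (Gaussian replacement).** *In regime (1), the following two quantities tend to 0 in probability:*
$$\frac{\sup_\Theta Z-\sigma\,\mathbb E\sup_\Theta W}{\sigma\sqrt S},\qquad\sup_{\theta\in\Theta}\big|V(B(\theta))-\operatorname{vol}B(\theta)\big|.$$
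*Further, restricting $W$ to $\mathcal N_\varepsilon$ lowers its expected supremum by at most $C\sqrt{S\varepsilon\log(1/\varepsilon)}$.*

*Proof.* $V$ is a convex combination of the empirical measures of the groups. By (T3) and Lemma 1, its expected uniform error is $O(\sqrt{S/m_0})$. The last claim follows from (T2) and Lemma 1.

One pair $(X_i,s_i)$ affects $\sup Z$ by at most $2|\psi_i|$, so $\operatorname{Var}\sup Z\le\sigma^2$ by the Efron–Stein inequality. Since $S\to\infty$, it remains to compare expectations.

Fix $\varepsilon$. In each group, apply (T3) with $\delta=2\sqrt\varepsilon$ to the differences between a box and its outer set. Here, $J\le C\sqrt{S\varepsilon\log(1/\varepsilon)}$ and $J/(\delta^2\sqrt{m_0})\to0$. Thus, for large $n$, restricting $Z$ to the net changes its expected supremum by at most $C\sigma\sqrt{S\varepsilon\log(1/\varepsilon)}$.

On the net, we use the soft maximum
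$$F(x)=\nu^{-1}\log\sum_\theta e^{\nu x_\theta},\qquad \nu=K\sqrt S/\sigma,\qquad K=(m_0/S)^{1/6}.$$
It differs from the maximum by at most $\nu^{-1}\log|\mathcal N_\varepsilon|=o(\sigma\sqrt S)$. We replace the summands of $Z$, one at a time, by Gaussian vectors with the same covariance. The Taylor terms up to order two agree in expectation.

Let $\xi$ be the $i$-th summand or its replacement, and let $x$ be the sum of the others. Let $\mu_\theta(x)\propto e^{\nu x_\theta}$ be probability weights. The third derivative of $t\mapsto F(x+t\xi)$ is $\nu^2$ times a third central moment under $\mu(x+t\xi)$. For $t\in[0,1]$, its absolute value is at most
$$8\nu^2\sum_\theta\mu_\theta(x+t\xi)\,|\xi_\theta|^3\le8\nu^2\sum_\theta\mu_\theta(x)\,e^{t\nu(\xi_\theta-\bar\xi)}\,|\xi_\theta|^3,\qquad\bar\xi=\sum_\theta\mu_\theta(x)\xi_\theta,$$
by Jensen's inequality. Given $x$, the variables $\xi_\theta$ and $\xi_\theta-\bar\xi$ are either bounded by $4|\psi_i|$ or centered Gaussian with standard deviation at most $2|\psi_i|$. Also, $\nu|\psi_i|\le K^{-2}\le1$. Hence, the expectation is at most $C\nu^2|\psi_i|^3$. Summing over $i$ gives at most $C\nu^2\sigma^3/\sqrt{m_0}=C\sigma\sqrt S/K$.

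After the replacement, each group contributes a multiple of a Gaussian process with covariance $\operatorname{vol}B(\theta\vee\theta')-q(\theta)q(\theta')$, where $q(\theta)=\mathbb E\,s_i\mathbf 1[X_i\in B(\theta)]$. Adding $q(\theta)$ times an independent standard Gaussian turns this process into a copy of $W$. The total becomes $\sigma W$, and the expected maximum changes by $O(\sigma)$. Finally, let $\varepsilon\to0$. ∎

The process $H(\theta)=e^{|\theta|}W^\circ(\theta)$ has covariance $e^{|\theta\wedge\theta'|}$. Define
$$M(n,k,L)=\mathbb E\sup\{H(\theta):\theta\in\Theta,\ |\theta|=L\},\qquad A(n,k)=\sup_{L\ge0}e^{-2L}M(n,k,L)^2.$$

**Lemma 3 (Separating the two bounds).** *If $k/n\to\kappa>0$, then both $\mathbb E\sup_\Theta W$ and $\mathbb E\sup_\Theta W^\circ$ equal $\sqrt{A(n,k)}+o(\sqrt n)$.*

*Proof.* Here, $S$ has order $n$. Fix $\varepsilon$. On the net, $|\theta|$ takes $O(n)$ values, so (T2) gives
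$$\mathbb E\max_{\mathcal N_\varepsilon}W^\circ\le\sqrt{A(n,k)}+O(\sqrt{\log n}).$$
Conversely, $\mathbb E\sup_\Theta W^\circ\ge\sqrt{A(n,k)}$. With the last claim of Lemma 2 and $\varepsilon\to0$, this settles $W^\circ$.

Fix $\delta\le1/2$, and call $\theta$ *flat* if all its entries are at most $\delta$. Split $\theta\in\mathcal N_\varepsilon$ into $\theta^{\rm big}+\theta^{\rm flat}$, where $\theta^{\rm big}$ retains the features that have an entry above $\delta$. There are at most $\ell_\varepsilon/\delta$ such features, so $\theta^{\rm big}$ takes $n^{O(1)}$ values.

The two parts use disjoint features. For fixed $\theta^{\rm big}$, the process $W(\theta)$ is therefore distributed as $\sqrt{\operatorname{vol}B(\theta^{\rm big})}\,W(\theta^{\rm flat})$. By (T2), restricting the net to flat vectors lowers the expected maximum by only $O(\sqrt{\log n})$. The same holds for $W^\circ$.

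For flat $\theta$, the $j$-th factors of $\operatorname{vol}B^\circ(\theta)$ and $\operatorname{vol}B(\theta)$ differ by
$$(1-e^{-\theta_{j1}})(1-e^{-\theta_{j2}})\le\delta\,\theta_{j2}.$$
On the flat part of the net, the covariances of $W$ and $W^\circ$ thus differ by at most $2\delta\ell_\varepsilon$. By (T1), their expected maxima there differ by at most $C\sqrt{\delta\ell_\varepsilon\log|\mathcal N_\varepsilon|}$. Let $n\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. ∎

Next, let $Y(\theta)=\sum_jY_j(\theta_j)$ with $Y_j(\theta_j)=\beta_{j1}(\theta_{j1})+\beta_{j2}(\theta_{j2})$, using independent Brownian motions. This process has covariance $|\theta\wedge\theta'|$.

Let $\Gamma$ be a sum of two independent standard exponentials. Given $\kappa\in(0,1]$, choose $\tau$ with $\Pr[\Gamma>\tau]=(1+\tau)e^{-\tau}=\kappa$, and put
$$h(\kappa)=\mathbb E\big[\Gamma\,\mathbf 1[\Gamma>\tau]\big]=(\tau^2+2\tau+2)e^{-\tau}.$$
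Then $h$ is continuous and $S=n\,h(k/n)$.

An *orbit* consists of all vectors obtained from one vector by permuting the features. The *overlap* of an orbit is the average of $|v\wedge v'|$ over $v'$ in the orbit. This average is the same for each member $v$.

**Lemma 4 (Good menus).** *For each $\kappa\in(0,1]$, there is $\rho_\kappa\in(0,1)$ with the following property. For every $\eta>0$, there are a batch size $g$ and a menu $\mathcal V$ such that:*

- *$\mathcal V$ is an orbit whose overlap is within $\eta$ of $\rho_\kappa$,*
- *$\|v\|_0\le\kappa g$ for all $v\in\mathcal V$,*
- *$w:=\mathbb E\max_{\mathcal V}Y$ satisfies $w^2\ge(1-\eta)\,2g\,h(\kappa)$.*

*Moreover, $\rho_1=2-16/(3\pi)$.*

*Proof.* Let $t_j\in[0,\infty)^2$ maximize $Y_j(t)-|t|$, and let $\Gamma_j/2$ be the maximum. Put $z_j=t_j$ if $\Gamma_j>\tau$, and $z_j=0$ otherwise. By (T6), $\Gamma_j$ is distributed as $\Gamma$, and
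$$\Pr[z_j\ne0]=\kappa,\qquad\mathbb E|z_j|=h(\kappa)/2,\qquad\mathbb EY_j(z_j)=h(\kappa).$$
Define $\rho_\kappa=\mathbb E|z_1\wedge z_2|/\mathbb E|z_1|\in(0,1)$.

Replace $z_j$ by 0 if $|z_j|$ exceeds a large constant, and otherwise round it down to a fine grid. The resulting $\tilde z_j$ takes finitely many values, and $\Pr[\tilde z_j\ne0]<\kappa$. By dominated convergence, $\mathbb E|\tilde z_j|$, $\mathbb EY_j(\tilde z_j)$, and $\mathbb E|\tilde z_1\wedge\tilde z_2|$ are as close to the original values as we wish.

Let $g\to\infty$. By the law of large numbers, the vector $\tilde z=(\tilde z_1,\dots,\tilde z_g)$ has the following two properties with high probability:

- Its value frequencies are within $o(1)$ of the distribution of $\tilde z_1$.
- $Y(\tilde z)\ge g\,\mathbb EY_1(\tilde z_1)-o(g)$.

The vectors with such frequencies form $g^{O(1)}$ orbits, and $Y$ has variance $O(g)$ on them. By (T2), the maxima on all these orbits are within $g^{2/3}$ of their means with high probability. Hence, one of these orbits has expected maximum at least $g\,\mathbb EY_1(\tilde z_1)-o(g)$.

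The members of this orbit have the common sum $g\,\mathbb E|\tilde z_1|+o(g)$. Dividing by this sum gives a menu, and it divides the expected maximum by the square root of the sum. All three properties follow, since $(gh)^2/(gh/2)=2gh$.

For $\kappa=1$, the two entries of $z_j$ have the same distribution. Let $G$ be a standard Gaussian with density $\varphi$. By (T6), each entry has density
$$\int_0^\infty2e^{-2x}\frac x{\sqrt{2\pi t^3}}\,e^{-(x-t)^2/(2t)}\,dx=\frac{2\varphi(\sqrt t)}{\sqrt t}-2\Pr[G>\sqrt t].$$
This is the density of $G^2U$ for an independent uniform $U$, and its mean is $1/2$. For $x\le x'$, we have $\mathbb E\min(xU,x'U')=x/2-x^2/(6x')$. Polar coordinates for $(G,G')$ now give
$$\mathbb E\min(G^2U,G'^2U')=\frac8\pi\int_0^{\pi/4}\Big(\frac{\sin^2\phi}2-\frac{\sin^4\phi}{6\cos^2\phi}\Big)d\phi=1-\frac8{3\pi}.$$
Dividing by the mean $1/2$ yields $\rho_1$. ∎

### A.3 Proof of Proposition 1

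*Proof.* By Lemma 2, it suffices to analyze $\mathbb E\sup_\Theta W$.

**Sparse descriptions.** Let $\kappa=0$. The process $W(\theta)-\operatorname{vol}B(\theta)\,W(0)$ has variance $p(1-p)\le1/4$, where $p=\operatorname{vol}B(\theta)$. By (T2) and Lemma 1,
$$\mathbb E\max_{\mathcal N_\varepsilon}W\le1+\sqrt{\tfrac12\log|\mathcal N_\varepsilon|}\le(1+o(1))\sqrt{S/2}.$$
Letting $\varepsilon\to0$ in Lemma 2 gives the upper bound. Appendix A.4 proves the matching lower bound without using Proposition 1.

From now on, let $\kappa>0$. By Lemma 3, we need to analyze $A(n,k)$.

**Upper bound.** If $|\theta|=|\theta'|=L$ and $x=|\theta\wedge\theta'|$, then
$$\mathbb E\big(H(\theta)-H(\theta')\big)^2=2(e^L-e^x)\le2e^L(L-x)=e^L\,\mathbb E\big(Y(\theta)-Y(\theta')\big)^2.$$
For $\lambda>0$, put $\Gamma_j=2\lambda\sup_t(Y_j(t)-\lambda|t|)$, which is distributed as $\Gamma$. Take $\tau$ from Definition 2. Every $\theta\in\Theta$ with $|\theta|=L$ satisfies
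$$Y(\theta)\le\lambda L+\frac1{2\lambda}\Big(k\tau+\sum_{j=1}^n\max(\Gamma_j-\tau,0)\Big).$$
The right-hand side has expectation $\lambda L+S/(2\lambda)$, whose minimum over $\lambda$ is $\sqrt{2LS}$. By (T1), $M(n,k,L)^2\le2Le^LS$. Therefore,
$$A(n,k)\le2S\max_LLe^{-L}=2S/e. \tag{2}$$

**Existence of the limit.** Take vectors $\theta^{(1)}$ and $\theta^{(2)}$ of sum $L$ on disjoint sets of $n_1$ and $n_2$ features. For $\alpha\in[0,1]$, the vector $(\alpha\theta^{(1)},(1-\alpha)\theta^{(2)})$ also has sum $L$. For two such vectors, let $x_i=|\theta^{(i)}\wedge\theta'^{(i)}|$. The covariance of $H$ is
$$e^{\alpha x_1+(1-\alpha)x_2}\le\alpha e^{x_1}+(1-\alpha)e^{x_2},$$
with equality if the two vectors coincide. The right-hand side is the covariance of $\sqrt\alpha\,H_1(\theta^{(1)})+\sqrt{1-\alpha}\,H_2(\theta^{(2)})$ for independent versions $H_1,H_2$ of $H$. Applying (T1) and optimizing $\alpha$ gives
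$$M(n_1+n_2,k_1+k_2,L)^2\ge M(n_1,k_1,L)^2+M(n_2,k_2,L)^2.$$
Since $M$ is monotone in $n$ and $k$, we obtain
$$A(n,k)\ge\big\lfloor\min(n/n_1,\,k/k_1)\big\rfloor\,A(n_1,k_1). \tag{3}$$

Put $\Lambda(\kappa)=\sup\{A(n_1,k_1)/n_1:1\le k_1\le\kappa n_1\}$, which is finite by (2). If $k/n\to\kappa$ and $\kappa\le\kappa'\le1$, then (3) gives
$$\liminf A(n,k)/n\ge(\kappa/\kappa')\,\Lambda(\kappa').$$
In particular, the lower limit is at least $\Lambda(\kappa)$. Choosing $k=\lfloor\kappa n\rfloor$ also shows $\Lambda(\kappa)\ge(\kappa/\kappa')\Lambda(\kappa')$. For $\kappa<1$, the upper limit is at most $\Lambda(\kappa')$ for every $\kappa'>\kappa$, and hence at most $\Lambda(\kappa)$. For $\kappa=1$, this holds by definition.

Thus, $A(n,k)/n\to\Lambda(\kappa)$, and the limit law holds with $c(\kappa)^2=2\Lambda(\kappa)/h(\kappa)$. By (2), $c(\kappa)^2\le4/e$.

**Lower bound.** Take a menu $\mathcal V$ from Lemma 4, with overlap $\rho<1$. The kernel $K(v,v')=|v\wedge v'|-\rho$ is the covariance of $Y(v)$ minus the average of $Y$ over $\mathcal V$. Thus, $K$ is positive semidefinite, $K(v,v)=1-\rho$, and a Gaussian process with covariance $K$ has expected maximum $w$.

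Choose $0=L_0<\dots<L_T=L$, and put $\delta_r=L_r-L_{r-1}$. On $Tg$ features, consider the vectors $\theta=(\delta_1v_1,\dots,\delta_Tv_T)$ with $v_r\in\mathcal V$. They have sum $L$ and use at most $\kappa Tg$ features. With $K_r=K(v_r,v'_r)$, the covariance of $H$ on these vectors is
$$e^{\rho L+\sum_r\delta_rK_r}=e^{\rho L}\Big(1+\sum_{r=1}^Te^{\sum_{l<r}\delta_lK_l}\big(e^{\delta_rK_r}-1\big)\Big).$$
Sums and products of positive semidefinite kernels are positive semidefinite. Hence, $H$ is distributed as $\sum_rU_r(v_1,\dots,v_r)$ plus an independent centered process. Here, the $U_r$ are independent with covariances $e^{\rho L+\sum_{l<r}\delta_lK_l}\,\delta_rK_r$.

Dropping the remainder does not increase the expected maximum. Choosing $v_1,v_2,\dots$ successively to maximize $U_1,U_2,\dots$ gives
$$M(Tg,\lfloor\kappa Tg\rfloor,L)\ge w\sum_{r=1}^T\sqrt{\delta_r\,e^{\rho L+(1-\rho)L_{r-1}}}.$$
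Let the numbers $e^{(1-\rho)L_r}$ be equally spaced. Then each term under the root equals
$$(1+O(1/T))\,\frac{e^L-e^{\rho L}}{(1-\rho)T}.$$
Letting $T\to\infty$ and then $\eta\to0$, we obtain, with $\rho=\rho_\kappa$,
$$c(\kappa)^2\ge4\max_Le^{-2L}\,\frac{e^L-e^{\rho L}}{1-\rho}=4\,(2-\rho)^{-(2-\rho)/(1-\rho)}.$$
By strict convexity, $(e^L-e^{\rho L})/(1-\rho)>e^L-1$ for $L>0$. Taking $L=\log2$ shows $c(\kappa)>1$. For $\kappa=1$, we have $2-\rho=16/(3\pi)$, which gives $c(1)^2>1.103$ and $c(1)>1.05$. ∎

### A.4 Proof of Proposition 2

*Proof.* The ranks in the columns are independent uniform permutations. Thus, the entries are independent and uniform after Step 1, even if the original distributions are unknown.

The box $B_r$ has volume $p_r=T/(T+r)$. In particular, $p_T=1/2$ and $\alpha_r/p_r=1/T$. Define
$$\xi_r(v)=\frac1{p_r}\sum_{i:\,X_i\in B_{r-1}}\psi_i\Big(\alpha_r-\mathbf 1\big[X_i\text{ lies outside }C_{\alpha_r}(v)\text{ on batch }r\big]\Big).$$
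Then $Q(B_r)/p_r-Q(B_{r-1})/p_{r-1}=\max_v\xi_r(v)$. Since $Q(B_0)=0$,
$$Q(B_T)=\frac12\sum_{r=1}^T\max_{v\in\mathcal V}\xi_r(v). \tag{4}$$

Condition on the earlier batches. Then $\sqrt T\,\xi_r(v)/\sigma$ is a sum of independent centered terms bounded by $2\sqrt{T/m_0}$. Its variance is
$$T\,\alpha_r(1-\alpha_r)\,V(B_{r-1})/p_r^2=V(B_{r-1})/p_{r-1}.$$
By Lemma 2, there is a sequence $\eta_n\to0$ such that, with high probability, this variance is within $\eta_n$ of 1 in all rounds. We call a round with this property *regular*. Regularity only depends on the earlier batches.

**Case $\kappa=0$.** Here, $T=k$ and $g=\lfloor n/k\rfloor\to\infty$. The $g$ variables $\xi_r(v)$ use different features, so they are conditionally independent. Also, $\sqrt{T/m_0}\,\sqrt{\log g}\to0$.

Fix $\eta\in(0,1)$. In a regular round, (T4) shows that each variable exceeds $(1-\eta)\sigma\sqrt{2\log g/T}$ with probability at least $g^{-(1-\eta)}$. Thus, their maximum exceeds this level with probability at least $1-e^{-g^\eta}$. The negative part of the maximum has expectation $O(\sigma/\sqrt T)$. Hence, uniformly over regular rounds, the conditional expectation of the maximum is at least $(1-o(1))\,\sigma\sqrt{2\log g/T}$.

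In any round, one data object affects the maximum by at most $2|\psi_i|$, so its conditional variance is at most $\sigma^2$. The sum in (4) therefore differs from the sum of conditional expectations by a martingale with variance at most $k\sigma^2=o(S\sigma^2)$. With high probability,
$$Q(B_T)\ge(1-o(1))\,\sigma\sqrt{k\log g/2}=(1-o(1))\,\sigma\sqrt{S/2}.$$

**Case $\kappa>0$.** Fix a menu from Lemma 4, and let $T=\lfloor\min(n/g,\,k/(\kappa g))\rfloor\sim n/g$. The output is $k$-sparse.

A data object lies outside both $C_\alpha(v)$ and $C_\alpha(v')$ with probability $\alpha|v\wedge v'|+O(\alpha^2)$. Further, $\alpha_r\le1/T\to0$ and $T/m_0\to0$. By the Lindeberg central limit theorem, the vector $(\sqrt T\,\xi_r(v)/\sigma)_{v\in\mathcal V}$ converges in distribution to $(Y(v))_{v\in\mathcal V}$, uniformly over regular rounds. Its second moments are bounded, so the conditional expectation of its maximum tends to $w$.

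In any round, the conditional variance of $\max_v\xi_r(v)$ is at most $2|\mathcal V|\sigma^2/T$. The martingale part of (4) thus has variance $O(\sigma^2)$. With high probability,
$$Q(B_T)\ge(1-o(1))\,\frac{\sigma w\sqrt T}2\ge(1-o(1))\sqrt{1-\eta}\;\sigma\sqrt{S/2}.$$

In both cases, sorting takes time $O(nm\log m)$, and all rounds together take time $O_{\kappa,\varepsilon}(nm)$. The statements about ratios follow from the upper bounds in Appendix A.3. ∎

### A.5 Proof of Proposition 3

*Proof.* Put $u=\sigma\sqrt{2\log n}$, and let $G_r$ be the box after $r$ steps. We show by induction that $(Q(G_r)/u,\operatorname{vol}G_r)\to(e_r,p_r)$ in probability. The case $r=0$ is clear. Given the claim for $r$, Lemma 2 also yields $V(G_r)\to p_r$.

For a box $B$, an unused feature $j$, and an interval $I\subseteq[0,1]$ of length $|I|$, put
$$\Delta_j(B,I)=\sum_{i:\,X_i\in B}\psi_i\big(\mathbf 1[X_{ij}\in I]-|I|\big).$$
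Restricting feature $j$ to $I$ gives the quality $|I|\,Q(B)+\Delta_j(B,I)$.

**Upper bound for one step.** Suppose that $B$ is independent of column $j$, and condition on the other columns. Then $\Delta_j(B,I)$ has variance $\sigma^2V(B)|I|(1-|I|)$, and its terms are bounded by $\sigma/\sqrt{m_0}$. By (T3), its supremum over $I$ has expectation $O(\sigma)$.

Fix $\eta>0$. Split the intervals into finitely many classes of nearly equal length, and apply (T5) to each class. Since $\log n/m_0\to0$, the inequality
$$\Delta_j(B,I)\le u\Big(\sqrt{V(B)\,|I|(1-|I|)}+\eta\Big)\quad\text{for all }I \tag{5}$$
fails with probability $o(1/n)$.

Apply this to the box obtained by $r$ greedy steps on the dataset without feature $j$. This box equals $G_r$ whenever $G_r$ does not use feature $j$. By a union bound, (5) holds with high probability for $B=G_r$ and all unused features.

**Lower bound for one step.** Withhold a random set of $\lfloor n/\log n\rfloor$ features. With high probability, this does not change $G_r$. The withheld columns are independent of the box built without them. For fixed $x\in(0,1)$, (T4) shows that, with high probability, one of them satisfies
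$$\Delta_j(G_r,[0,x])\ge u\big(\sqrt{p_rx(1-x)}-\eta\big).$$

Together, the two bounds show that $Q(G_{r+1})/u$ converges to $\max_x\big(xe_r+\sqrt{p_rx(1-x)}\big)$, and the chosen length converges to the unique maximizer. The maximum is $e_{r+1}$, and the maximizer is $p_{r+1}/p_r$. This completes the induction. Proposition 1 gives $\mathrm{OPT}_k/u\to\sqrt k/2$.

**Growth of $e_k$.** For $r\ge1$, put $d_r=e_{r+1}-e_r$ and $x_r=p_r/e_r^2$. The recursion implies
$$p_r=4d_re_{r+1},\qquad\frac{e_{r+1}p_{r+1}}{e_rp_r}=\frac1{1-d_r^2/e_{r+1}^2},\qquad\frac{e_{r+1}^2}{e_r^2}\ge1+\frac{x_r}4.$$
Since $p_{r+1}\le p_r$, the last inequality gives $1/x_{r+1}\ge1/x_r+1/4$. As $x_1=2$, we obtain $d_r/e_{r+1}\le x_r/4\le1/(r+1)$. Hence, $e_rp_r$ stays between two positive constants. It follows that $d_r=\Theta(e_r^{-2})$ and $e_{r+1}^3-e_r^3=\Theta(1)$. Thus, $e_k=\Theta(k^{1/3})$. ∎

### A.6 Proof of Proposition 4

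*Proof.* We call the members of the original subgroup positive. Put $\ell=\log(n/k)$. Then $\ell\to\infty$ and $m\sim k\ell/R$, so $k=o(m)$.

**Upper bound.** A box on $k$ given features can be built by moving its $2k$ bounds one after another. Its members are determined by the numbers of data objects removed in these steps. The number of choices for the features and these numbers is at most
$$\binom nk\binom{m+2k}{2k}=e^{(R+o(1))m}.$$
For each choice, the members form a uniformly random set of a fixed size, since the rows are exchangeable.

By the usual bounds on binomial coefficients, such a set has a given contingency table with $b^{(0)}$ with probability at most $(m+1)e^{-mI}$. Here, $I$ is the mutual information of the table. If the error rate is at most $D'<D$, Fano's inequality gives
$$I\ge\mathrm{Ent}(\pi)-\mathrm{Ent}(D')-o(1),$$
which exceeds $R$ by a constant. A union bound over all choices and tables excludes such subgroups with high probability. For $D=0$, there is nothing to prove.

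**Algorithm.** Fix $D'$ with $D<D'<\min(\pi,1-\pi,D+\varepsilon)$. Then $R':=\mathrm{Ent}(\pi)-\mathrm{Ent}(D')<R$. Choose $\eta>0$ with $R'<(1-2\eta)R$. Put
$$p=\frac{\pi-D'}{1-2D'}\in(0,1),\qquad t^*=\lfloor(1-p)m\rfloor.$$

We remove $t^*$ data objects in several steps. Whenever a step ends after $t$ removals in total, exactly $\lfloor D't\rfloor$ of the removed objects shall be positive. At the end, there are $D'(1-p)m+o(m)$ false negatives and $D'pm+o(m)$ false positives. The similarity is then $1-D'-o(1)$.

Let $P_t$ be the number of positive objects minus $\lfloor D't\rfloor$, and put
$$\Phi(t)=\log\binom{m-t}{P_t}+t\,\mathrm{Ent}(D').$$
For $t\le t^*$, the share $P_t/(m-t)$ stays between $\pi-o(1)$ and $1-D'+o(1)$. Hence, $\Phi$ has bounded increments, and $\Phi(0)-\Phi(t^*)=(R'+o(1))m$.

To get from $t$ to $t'$, we inspect fresh features one by one. We accept a feature if its $t'-t$ lowest remaining objects contain exactly $P_t-P_{t'}$ positives, and we then raise its lower bound to remove them. Each trial succeeds with probability
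$$\binom{t'-t}{P_t-P_{t'}}\binom{m-t'}{P_{t'}}\Big/\binom{m-t}{P_t}\ \ge\ \exp\Big(\Phi(t')-\Phi(t)-O\big(\log(t'-t+1)\big)\Big). \tag{6}$$
We choose $t'$ as the first value after $t$ that satisfies one of the following conditions:

- $\Phi(t)-\Phi(t')\ge(1-2\eta)\ell$,
- $t'-t\ge\ell^2$,
- $t'=t^*$.

**Number of selected features.** Since the probability in (6) is at most 1, $\Phi$ increases by at most $O(\log\ell)$ in any step. At most $m/\ell^2=o(k)$ steps satisfy the second condition. Therefore, the number of steps that satisfy the first condition is at most
$$\frac{(R'+o(1))m}{(1-2\eta)\ell}\le(1-\Omega(1))\,k.$$
Together, these are strictly fewer than $k$ steps. With the final step, the description uses at most $k$ features.

**Number of inspected features.** By (6), each trial succeeds with probability at least $e^{-(1-\eta)\ell}$. Building $a$ descriptions in sequence thus inspects at most $ak(n/k)^{1-\eta}=o(n)$ features in expectation. By Markov's inequality, the $n$ features suffice with high probability. Each inspection takes time $O(m\log m)$. This proves the second claim and the lower bound in the first. ∎

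### A.7 Proofs of Propositions 5, 6, and 7

*Proof of Proposition 5.* Apply Lemma 2 with one group, $s_i=2y_i-1$, and $\psi_i=2/m$, so that $\sigma=2/\sqrt m$. We have $Q^*(B)=2\,\mathbb E\,s_i\mathbf 1[X_i\in B]$. Uniformly in $B$, the difference between $Q(B)-Q^*(B)$ and $Z$ is at most $2|1-2m^+/m|$. This term has expectation $O(\sigma)=o(\sigma\sqrt S)$. By Proposition 1 and Lemma 2, $\mathbb E\sup_\Theta W=(c(\kappa)+o(1))\sqrt{S/2}$, which gives the claim. ∎

*Proof of Proposition 6.* Let $d=2n$ and $k=n$, so that $S=d$. The sets $B^\circ(\theta)$ are the anchored boxes of positive volume. Apply Lemma 2 for this family, with one group, $\psi_i=1/N$, and either all $s_i=1$ or all $s_i=-1$. By Lemma 3 and Appendix A.3, both one-sided suprema equal $(c(1)+o(1))\sqrt{d/(2N)}$ with high probability. The star discrepancy is the larger of the two. Deleting a coordinate cannot increase it, so the claim for odd $d$ follows from the dimensions $d-1$ and $d+1$. ∎

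*Proof of Proposition 7.* Put $\pi=m^+/m$ and $U(B)=\sum_{i:\,X_i\in B}(y_i-\pi)$, so that $Q(B)=\sigma^2U(B)$. First, let the labels be independent Bernoulli variables with mean $\pi$. Fix $k$ features. We follow the proof of Cairoli's inequality [6].

For a submartingale $(N_t)$ with finitely many steps, Doob's $L^r$-inequality for $e^{N_t/r}$ and $r\to\infty$ give
$$\mathbb E\max_te^{N_t}\le e\;\mathbb Ee^{N_{\rm last}}.$$
Relax one of the $2k$ bounds step by step, and reveal the labels of all objects that satisfy this bound. For each position of the other bounds, $U$ is a martingale. Its maximum over any set of such positions is therefore a submartingale. Removing the bounds one after another yields, for $\lambda>0$,
$$\mathbb E\max_Be^{\lambda U(B)}\le e^{2k}\,\mathbb Ee^{\lambda\sum_i(y_i-\pi)}\le e^{2k+\lambda^2m/8},$$
where the last step is Hoeffding's lemma. Hence, $\Pr[\max_BU(B)\ge x]\le\exp(2k-2x^2/m)$.

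Set $x=q/\sigma^2$, and take a union bound over the $\binom nk$ feature sets. Finally, condition on having exactly $m^+$ positive labels. This is the most likely count, so it has probability at least $1/(m+1)$. ∎
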